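# Deep Networks and the Collapse to a Constant at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a randomly-initialized ReLU network of depth $L$ and width $n$ is from a constant function, uniformly over a $d$-dimensional set of inputs. Buchanan, Gilboa and Wright bound this distance by $\tilde O(\sqrt d/L)$ once $n\gtrsim d^3L^5$, and use the bound to construct certificates for the multiple manifold problem. We show that on the sphere, at every width $n\gtrsim d+L$, the distance equals
$$\sqrt{d/n}+\sqrt{\min\{d,n/L\}}\,/L$$
up to logarithmic factors. Thus width $L^2$ is necessary and sufficient for their estimate. In high dimension, a network of moderate width can be polynomially flatter than its infinite-width limit, and its decision boundary disappears at depth about $\min\{d^{1/2},n^{1/3}\}$. The main step shows that $L$ layers reduce the metric entropy of the inputs to $\tilde O(n/L)$.

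## 1 Introduction

A deep random ReLU network draws its inputs together: at infinite width, the angle between two feature vectors after $L$ layers is $O(1/L)$. Buchanan, Gilboa and Wright (2021) made this contraction uniform over a data manifold, and deduced that the initial network is nearly constant there. Their certificate construction, and that of Wang et al. (2021), begin by replacing the initial network with this constant.

Their estimate requires width $d^3L^5$, up to logarithms. We determine how much of this width is needed, and what happens with less.

**Theorem (informal).** *If $n\gtrsim d+L$, the oscillation of the initial network on $\mathbb S^{d-1}$ has the following order, up to logarithmic factors.*

| Width | Oscillation |
|---|---|
| $n\le\max\{L^2,\sqrt{dL^3}\}$ | $\sqrt{d/n}$ |
| $\sqrt{dL^3}\le n\le dL$ | $\sqrt{n/L^3}$ |
| $n\ge\max\{L^2,dL\}$ | $\sqrt d/L$ |

The middle regime is present when $d>L$. The result has three consequences.

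- *A sharp width requirement.* The condition $n\gtrsim d^3L^5$ can be replaced by $n\gtrsim d+L^2$, and the exponent $2$ cannot be lowered.
- *Width can increase the oscillation.* For $d=L^{5/2}$, the oscillation is about $L^{-1/8}$ at width $L^{11/4}$, and at least of order $L^{1/4}$ at every width beyond $L^{7/2}$.
- *A threshold for the decision boundary.* For $d\ll n$, the network takes both signs below depth about $\min\{d^{1/2},n^{1/3}\}$. Above that depth it assigns one label to every input.

### 1.1 Related Work

**Uniform approximation by a constant.** The closest result is Lemma D.11 of Buchanan et al. (2021), which gives the bound $\sqrt d/L+d^{5/4}(L/n)^{1/4}$, up to logarithms, for $n\gtrsim d^4L$. Bartlett et al. (2021) obtain a nearly constant network at depth $L\ge d^3$ and width $n\ge(Ld)^{20}$.

The preprint arXiv:2612.30696 shows that random feature lengths keep the distance between two antipodal inputs from following the scale $1/L$ when $\sqrt n\ll L\ll n$. Our lower bound $\sqrt{d/n}$ uses that mechanism, with a pair chosen from the first layer to gain the factor $\sqrt d$. Dirksen et al. (arXiv:2506.19695) determine the Lipschitz constant for $n\gtrsim dL^6\log L$. Like them, we use Sudakov minoration for a lower bound.

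**Angles and Jacobians.** For a fixed pair of inputs, angle contraction is studied by Hayou et al. (2019) and, at finite width, by Jakub and Nica (2024). The loss of effective rank in long Gaussian products is classical (Newman, 1986; Pennington et al., 2017). We use the sign symmetry by which Hanin and Nica (2020) replace gates with independent masks, together with a count of sign patterns in the manner of Cover (1965). Repeatedly covering images of balls by ellipsoids goes back to Douady and Oesterlé (1980). Our contribution is to make this covering work for the nonlinear network, starting at the scale of the angles between features.

## 2 Problem Formulation and Main Results

### 2.1 Data Model and Network Definitions

Write $\mathcal N(Z,\varepsilon)$ for the least number of closed Euclidean balls of radius $\varepsilon$ that cover $Z$. The inputs form a compact set $\mathcal M\subset\mathbb S^{n_0-1}$, where $n_0\le n$, such that for some $d\ge1$,
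$$\mathcal N(\mathcal M,\varepsilon)\le(3/\varepsilon)^d\qquad(0<\varepsilon\le1).$$
This holds for $\mathbb S^{d-1}$. It also holds for the $d_0$-dimensional manifolds of Buchanan et al., with $d\asymp d_0\log(eC_{\mathcal M})$, where $C_{\mathcal M}$ is their covering constant.

A *layer* is a map $y\mapsto[Wy]_+$, where $W\in\mathbb R^{n\times n}$ has independent $N(0,2/n)$ entries. Let $F_j$ be the composition of $j$ independent layers. After padding the inputs with zeros, the network is $f(x)=\langle g,F_Lx\rangle$, with $g\sim N(0,I_n)$ independent of the layers. We study
$$\operatorname{osc}f=\sup_{x,x'\in\mathcal M}|f(x)-f(x')|.$$
For any probability measure $\mu$ on $\mathcal M$, this is within a factor of two of $\sup_{\mathcal M}|f-\int f\,d\mu|$.

The letters $c,C$ denote positive absolute constants that may change between appearances. Given an entropy $H$, we always write
$$h=H/n,\qquad\lambda=\log(1/h).$$

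### 2.2 Main Results and Proof Outline

**Theorem 1 (upper bound).** *Let $n\ge Cd$, $L\ge1$ and $\bar L=\min\{L,\lfloor\sqrt n\rfloor\}$. With probability at least $1-\delta-Cn^{-1/2}$,*
$$\operatorname{osc}f\le\frac C\delta\left[\sqrt{\frac dn}\,\log^2\frac nd+\log^8n\;\frac{\sqrt{\min\{d,n/\bar L\}}}{\bar L}\right].$$
*If $n\ge CLd\log(n/d)$, the bracket may be replaced by $\sqrt{d\log(n/d)}\,(L^{-1}+n^{-1/2})$.*

**Theorem 2 (lower bound).** *For every $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. Let $\mathcal M=\mathbb S^{d-1}$, $d,L\ge2$ and $n\ge C_\delta(d+L)$. With probability at least $1-\delta$,*
$$\operatorname{osc}f\ge c_\delta\left[\sqrt{\frac dn}+\frac{\sqrt{\min\{d\log L,n/L\}}}{L}\right].$$

When $L>\sqrt n$, the second term in Theorem 1 is $O(\sqrt{d/n}\,\log^8n)$. The two bounds therefore always agree up to logarithms. They agree up to constants when $n\ge C\max\{L^2,Ld\log(n/d)\}$ and $n/d$ is polynomial in $L$.

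**Corollary 1.** *Let $\mathcal M=\mathbb S^{d-1}$ with $d,L\ge2$, and let $n\to\infty$ with $d+L=o(n)$. Put $L_c=\min\{d^{1/2},n^{1/3}\}$. With probability tending to one, $f$ takes both signs if $L=o(L_c)$, and has constant sign if $L\ge L_c\log^9n$.*

The difficult case is $d\gg n/L$. A union bound over $e^H$ inputs shows only that their angles fall to $O(H/n)$. To go further, we must reduce $H$ itself. Call a set $Z$ *$H$-thin* if $\mathcal N(Z,e^{-\lambda^2})\le e^H$.

**Proposition 1 (entropy halving).** *Let $\sqrt n\le H\le cn$. There is an integer $T\le\lambda^5/h$, depending only on $n$ and $H$, with the following property. If $Z\subset\{3/4\le\|y\|\le4/3\}$ is $H$-thin, then with probability at least $1-1/n$:*

1. *$F_TZ$ is $(H/2)$-thin;*
2. *for all $x,x'\in Z$ and $t\le T$, the quantity $\log(\|F_tx\|/\|F_tx'\|)$ is within $C\lambda\sqrt h$ of its initial value.*

The proof has three steps. First, each point of a fine net passes within angle $\varepsilon h$ of a reference trajectory, at a time that depends on the point. Second, at that distance the network is nearly linear for many multiples of $1/h$ layers, over which its Jacobian loses enough rank to merge most of the net. Third, we restore the precision of the net at little cost in entropy.

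## 3 Key Proof Elements

### 3.1 Two Trajectories

For nonzero $x,x'$, put
$$r_t=\left\|\frac{F_tx}{\|F_tx\|}-\frac{F_tx'}{\|F_tx'\|}\right\|,\qquad q_t=\log\frac{\|F_tx\|}{\|F_tx'\|}.$$

**Lemma 1.** *Let $1\le T\le n$.*

*(i) Suppose $\log n\le H\le cn$ and $T\le h^{-2}$. With probability at least $1-e^{-4H}$,*
$$r_t\le C(1/t+h),\qquad|q_t-q_0|\le C\sqrt h\qquad(1\le t\le T).\tag{3.1}$$
*For each $\varepsilon>0$ there is $B=B(\varepsilon)$ such that, on the same event, $\min_{t\le B/h}r_t\le\varepsilon h$ whenever $B/h\le T$.*

*(ii) For $0<u\le T$,*
$$\mathbb P\Big[\max_{t\le T}\big|\log(\|F_tx\|/\|x\|)\big|\ge u\Big]\le Ce^{-cnu^2/T}+CTe^{-cn}.$$

*(iii) Outside probability $Ce^{-cn/T}$, we have $1/r_T\le C(1/r_0+T)$. For $1\le u\le c\sqrt n$, outside a further probability $2e^{-u^2}$, we have $|q_T-q_0|\le Cu/\sqrt n$.*

### 3.2 Two Covering Estimates

The first estimate applies to an entire ball, which must be very small.

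**Lemma 2.** *Let $\|u\|\ge1/4$, $2\le m\le n$ and $C\log m\le s\le\sqrt m$. Let $\mathbb B$ be the ball of radius $e^{-s}$ about $u$. There is an event $\mathcal E$, with $\mathbb P[\mathcal E^c]\le e^{-cns^2/m}$, on which $F_j$ is $e^{s/5}$-Lipschitz on $\mathbb B$ and $\|F_ju\|\ge e^{-s/5}$ for all $j\le m$. Moreover,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N(F_m\mathbb B,e^{-s}/m)\big]\le\exp\big(C(n/m)\log^2m\big).$$

The second applies to finite sets, and allows a radius proportional to $h$.

**Lemma 3.** *Let $\sqrt n\le H\le cn$, and let $m$ be an integer with $a:=\sqrt{mh}\in[C,c\lambda]$. Let $\|u\|\ge1/4$ and $\varepsilon\le he^{-Ca}$. Suppose $Y$ consists of at most $e^H$ points within $\varepsilon$ of $u$. There is an event $\mathcal E$ with $\mathbb P[\mathcal E^c]\le e^{-3H}$ and*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N(F_mY,\varepsilon/2)\big]\le\exp(Ha^{-7/4}).$$

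### 3.3 Further Layers Do Not Increase the Expected Oscillation

Write $w(Z)=\mathbb E\sup_{y\in Z}\langle g,y\rangle$ for the Gaussian width. Given the hidden layers, $\operatorname{osc}f$ has mean $2w(F_L\mathcal M)$. The next lemma is a form of the contraction principle (Ledoux and Talagrand, 1991) that loses no factor at this initialization.

**Lemma 4.** *For compact $Z\subset\mathbb R^n$, $\mathbb E\,w(F_1Z)\le w(Z)$.*

*Proof.* Condition on every term of $\sum_ig_i[W_iy]_+$ but the $i$th, and call their sum $U(y)$. The function $b(y)=g_iW_iy$ is unchanged when $(g_i,W_i)$ is negated. Given $b$, the $i$th term is therefore $\max\{b,0\}$ or $\min\{b,0\}$ with equal probability.

For $\Psi(b)=\sup_Z(U+b)$, we have
$$\Psi(\max\{b,0\})=\max\{\Psi(b),\Psi(0)\},\qquad\Psi(\min\{b,0\})\le\min\{\Psi(b),\Psi(0)\}.$$
So replacing the term by $b$ or $0$ with equal probability does not decrease the expected supremum. Doing this for each $i$ introduces an independent diagonal Bernoulli$(1/2)$ matrix $D$, and gives
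$$\mathbb E\,w(F_1Z)\le\mathbb E\sup_{y\in Z}\langle W^\top Dg,y\rangle=\sqrt{2/n}\;\mathbb E\|Dg\|\;w(Z)\le w(Z).\qquad\square$$

## 4 Discussion

**Certificates.** Replacing the initial network by a constant with uniform error $\tilde O(1/L)$ requires width $\tilde\Omega(L^2)$, even on a circle, and that width suffices. The training guarantee of Buchanan et al. also needs width to control the tangent kernel and its motion. Our results do not address those requirements.

**Open questions.** We have not removed the logarithmic gap, and we suspect that Theorem 2 gives the exact order. Input dimensions comparable to or larger than the width, beyond $d\le cn$, also remain open.

## Appendices: Summary of Contents

Appendix A derives the main results from Section 3. Appendix B proves Lemma 1, and Appendix C proves Lemmas 2 and 3. Whenever a lemma is applied at an intermediate layer, we condition on the earlier layers.

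## A Proofs of the Main Results

### A.1 Following a Net

**Lemma 5.** *Let $\log n\le H\le cn$, $C\lambda\le s\le2\lambda^2$ and $1/h\le m\le\min\{n,cs^2/h\}$. Suppose $Z\subset\{\|y\|\ge1/2\}$ is covered by at most $e^H$ balls of radius $e^{-s}$, each meeting $Z$, with set of centers $Y$. With probability at least $1-e^{-H}$, through layer $m$:*

- *every trajectory from $Z$ stays within $e^{-4s/5}$ of the trajectory of its center;*
- *every pair in $Z\cup Y$ satisfies (3.1).*

*Proof.* Apply Lemma 2 to each ball and Lemma 1(i) to each pair of centers, and take a union bound. The relative distance between a point and its center stays below $e^{-3s/5}\le h$. Hence (3.1) passes from $Y$ to $Z\cup Y$. $\square$

### A.2 Proof of Proposition 1

We choose constants in the following order: $c_1$ small, $j_0$ large, $B=B(2^{-j_0}/8)$ from Lemma 1, and finally the upper bound on $h$. Thus $\lambda$ and $n$ may be assumed large. Put
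$$T_0=\lfloor B/h\rfloor,\quad j_1=\lceil2\lambda^{5/3}\rceil,\quad m_j=\lceil c_1^2\min\{j,\lambda\}^2/h\rceil,\quad T_1=T_0+\sum_{j=j_0}^{j_1-1}m_j.$$
Then $T_1\le C\lambda^{11/3}/h$.

Let $Y$ be the centers of a minimal $e^{-\lambda^2}$-cover of $Z$. Lemma 5 applies with $s=\lambda^2$ and $m=T_1$. By Lemma 1(ii), outside probability $n^{-2}$, the log-norm of one fixed point of $Z$ changes by at most $1/10$ over $\lambda^5/h$ layers. On these events, all trajectories from $Z\cup Y$ have norms in $[1/2,2]$ through layer $T_1$. We may therefore discard any ball constructed below whose center has norm less than $1/4$.

**Step 1: visits to a reference trajectory.** Fix $y_0\in Y$. For $t\le T_0$, let $Y_t$ consist of the points of $F_tY$ that have norm at most $4$ and direction within $2^{-j_0}h/8$ of the direction of $F_ty_0$. By Lemma 1(i), outside probability $e^{-3H}$, every $y\in Y$ has $F_ty\in Y_t$ for some $t\le T_0$.

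The set $Y_t$ is determined by the first $t$ layers. It lies within $2^{-j_0}h/2$ of a segment of length $4$, so $n$ balls of radius $2^{-j_0}h$ cover it.

**Step 2: merging the net.** Fix $t$. Pass $Y_t$ through consecutive blocks of $m_{j_0},\dots,m_{j_1-1}$ layers. Lengthen the last block by $T_0-t$, so that it ends at layer $T_1$.

For block $j$, the parameter $a_j$ of Lemma 3 lies between $c_1\min\{j,\lambda\}$ and twice that value. By the choice of $c_1$ and $j_0$, the lemma applies with $\varepsilon=2^{-j}h$. Apply it to the points in each current ball, and then apply Markov's inequality to the total count. Outside probability $n^{-3}+e^{-2H}$, the radius halves and the number of balls grows by a factor of at most $n^3\exp(Ha_j^{-7/4})$.

There are at most $n$ pairs $(t,j)$, and
$$\sum_{j=j_0}^{j_1-1}a_j^{-7/4}\le Cc_1^{-7/4}\big(j_0^{-3/4}+\lambda^{-1/12}\big)\le\frac1{10}.$$
Taking the union over $t$, we cover $F_{T_1}Y$ by at most $n^{2+3j_1}e^{H/10}\le e^{H/4}$ balls of radius $2^{-j_1}h$. Adding the tracking error $e^{-4\lambda^2/5}$ gives
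$$\mathcal N\big(F_{T_1}Z,e^{-\lambda^{5/3}}\big)\le e^{H/4}.$$

**Step 3: restoring precision.** Use $\lceil\lambda\rceil$ further blocks, each of length $m=\lceil\lambda^{13/4}/h\rceil$. Block $i=0,1,\dots$ starts with balls of radius $e^{-s_i}$, where $s_i=\lambda^{5/3}+i\lambda\le2\lambda^2$.

Apply Lemma 2 to each ball. Its failure probability is at most $\exp(-cH\lambda^{1/12})\le e^{-3H}$. Since $1/m\le e^{-\lambda}$, the new radius is at most $e^{-s_{i+1}}$. By Markov's inequality, outside probability $n^{-3}$ the count grows by a factor of at most $n^3\exp(CH\lambda^{-5/4})$.

Over all blocks, the count grows by a factor of at most $e^{H/4}$. The final radius is at most
$$e^{-\lambda^{5/3}-\lambda^2}\le e^{-(\lambda+\log2)^2}.$$
So $F_TZ$ is $(H/2)$-thin for $T=T_1+\lceil\lambda\rceil m\le\lambda^5/h$.

Lemma 5 also applies to each of these blocks. Each log-ratio of norms therefore changes by at most $C\lambda\sqrt h$ in total, which inductively keeps all norms in $[1/2,2]$. The failure probabilities sum to less than $1/n$. $\square$

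### A.3 Proof of Theorem 1

Fix $x_0\in\mathcal M$. By Lemma 1(ii), outside probability $1/n$ we have $|\log\|F_tx_0\||\le1/10$ for all $t\le\bar L$.

Put $H_0=2d\log^2(n/d)$. Then $\log n\le H_0\le cn$, and $\mathcal M$ is $H_0$-thin. Starting from $H_0$, apply Proposition 1 repeatedly, for as long as
$$h>h_*:=4\log^5n/\bar L.$$
Each application has $H\ge\sqrt n$. Summing geometric series shows that they use at most $\bar L/2$ layers. Together they change each log-ratio of norms by at most
$$\omega:=C\sqrt{d/n}\,\log^2(n/d)\le1/10.$$
All norms thus remain in $[3/4,4/3]$, as the proposition requires. We arrive at an $H$-thin set $Z$ with $\log n\le H\le\min\{H_0,nh_*\}$.

Apply Lemma 5 with $s=\lambda^2$ and $m=\lceil1/h\rceil$, and use its conclusion only at layer $j=\min\{m,\lceil\bar L/2\rceil\}$. Let $v$ be the direction of the image of one center. The image of every center $y$ equals $\|F_jy\|v$ plus a vector of norm at most $C(1/j+h)$. The Gaussian maximal inequality gives
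$$w(F_jZ)\le C\omega+C\sqrt H\,(1/j+h)+\sqrt n\,e^{-4s/5}.\tag{A.1}$$
The last term is at most $h\sqrt H$. Moreover,
$$1/j+h\le C\log^5n/\bar L,\qquad H\le4\log^5n\,\min\{d,n/\bar L\}.$$
So (A.1) is at most a constant times the bracket in Theorem 1.

We have used at most $\bar L$ layers and excluded probability $O(\log n/n)$. Lemma 4, applied to each remaining layer, bounds the conditional mean of $\operatorname{osc}f$ by $2w(F_jZ)$. Markov's inequality proves the first assertion.

For the second, apply Lemma 5 directly to $\mathcal M$, with $s=C\lambda$, $H=C'd\log(n/d)$ and $m=\lceil1/h\rceil$. We may take $j=\bar L\le1/h$. Then (A.1) holds with $\sqrt h$ in place of $\omega$, and we conclude as before. $\square$

### A.4 Proof of Theorem 2

It suffices to bound $w=w(F_L\mathcal M)$ from below. Indeed, let $\Delta$ be the diameter of $F_L\mathcal M$. Given the hidden layers, $\operatorname{osc}f$ has mean $2w$ and, by the Gaussian Poincaré inequality, variance at most $\Delta^2$. If $\Delta\le\sqrt\delta\,w$, then $\operatorname{osc}f\ge w$ with probability at least $1-\delta$. Otherwise a diametral pair gives $\operatorname{osc}f\ge\delta^{3/2}w$ with that probability. Below we exclude a bounded number of events of probability $\delta$, and rescale $\delta$ at the end.

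**The directions.** The sphere contains $L^{d-1}$ points at mutual distance at least $1/L$, obtained by lifting a maximal separated subset of the unit ball of $\mathbb R^{d-1}$. Keep
$$N=\max\big\{2,\lfloor\exp(c'\min\{d\log L,n/L\})\rfloor\big\}$$
of them, with $c'$ small. By Lemma 1(ii) and (iii), outside probability $CN^2e^{-cn/L}\le\delta$, their images have norms in $[1/e,e]$ and mutual distances at least $c/L$. Sudakov's inequality gives $w\ge c\sqrt{\log N}/L$, which is the second term.

**The lengths.** View the first weight matrix $W$ as an $n\times d$ matrix, and let $x$ be the direction of its mean row. The mean row is independent of the centered rows. Therefore
$$\sqrt{n/2}\;Wx=\zeta+\tau\mathbf 1,$$
where $\zeta$ is standard Gaussian on $\mathbf 1^\perp$ and $\sqrt n\,\tau$ is an independent $\chi_d$ variable.

With probability $1-Ce^{-cn}$, we have $\|\zeta\|^2\le2n$, and a constant fraction of the entries of $\zeta$ lie in each of $[2,\infty)$ and $(-\infty,-2]$. On this event, for $0\le t\le1$ and $z=\zeta+t\mathbf 1$, put $\phi(t)=\log(\|[z]_+\|/\|[-z]_+\|)$. Then
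$$\phi'(t)=\frac{\|[z]_+\|_1}{\|[z]_+\|^2}+\frac{\|[-z]_+\|_1}{\|[-z]_+\|^2}\ge c.$$
Also $\tau\le1$ outside probability $\delta$.

The vectors $F_1x$ and $F_1(-x)$ are orthogonal. By rotational invariance and homogeneity, the pair $(x,-x)$ has $q_L=\phi(\tau)+\Xi$, where the conditional law of $\Xi$ does not depend on $W$. Gaussian concentration and Lemma 1(iii) give $|\phi(0)|+|\Xi|\le C_\delta/\sqrt n$ outside probability $\delta$.

If $d$ exceeds a constant depending on $\delta$, then $\tau\ge\frac12\sqrt{d/n}$ outside probability $\delta$, and hence $q_L\ge c\sqrt{d/n}$. For smaller $d$, note that the density of $\tau$ is at most $\sqrt n$. Since $\phi'\ge c$, we get $|q_L|\ge c\delta/\sqrt n$ outside probability $\delta$.

By Lemma 1(ii), both $\|F_L(\pm x)\|$ are at least $c$ outside probability $\delta$. In either case, $w\ge c\Delta\ge c|q_L|\ge c_\delta\sqrt{d/n}$. $\square$

### A.5 Proof of Corollary 1

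If $L=o(L_c)$, the $N$ feature vectors in Section A.4 have bounded norms and Gaussian width tending to infinity. By Gaussian concentration, the maximum of $f$ over them is positive and the minimum is negative.

If $L\ge L_c\log^9n$, Theorem 1 gives $\operatorname{osc}f\to0$ in probability. By Lemma 1(ii), $f(x_0)$ converges in law to $N(0,1)$. Thus $|f(x_0)|>\operatorname{osc}f$ with probability tending to one. $\square$

## B Two-Point Estimates

**One layer.** Let $x\ne x'$ be unit vectors at distance $r$ and angle $\nu$, with images $y,y'$. (Positively parallel inputs have $r_t=0$ and $q_t=q_0$ while their images are nonzero.) Put
$$U=\|y\|^2,\qquad U'=\|y'\|^2,\qquad V=\|y-y'\|^2/r^2,\qquad R=(U-U')/r.$$
Each is an average of $n$ independent variables of bounded subexponential norm. We have $\mathbb EU=\mathbb EU'=1$ and $\mathbb ER=0$. The arc-cosine formula (Cho and Saul, 2009) gives
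$$\psi:=\mathbb EV=1-\frac{2(\sin\nu-\nu\cos\nu)}{\pi r^2},$$
so $1-\psi\asymp r$. Also $\psi\ge1/2$, by the symmetry of $W$ and the inequality
$$\tfrac12(a-b)^2\le([a]_+-[b]_+)^2+([-a]_+-[-b]_+)^2\le(a-b)^2.$$

The upper inequality shows that a layer does not increase expected squared distances, whatever the input norms. Using $z^p\le e^{p(z-1)}$ and the subexponential bound, for arbitrary $x,x'$ we get
$$\mathbb E\|F_jx-F_jx'\|^{2p}\le e^{Cjp^2/n}\|x-x'\|^{2p}\qquad(0\le p\le cn).\tag{B.1}$$

Let $\xi=(U-1,U'-1,V-\psi,R)$, and call the layer *regular* if $\|\xi\|\le1/10$. By Bernstein's inequality, regularity fails with probability at most $Ce^{-cn}$, and $n\|\xi\|^2\mathbf 1_{\rm reg}$ has bounded subexponential norm.

Suppose $\Gamma(0)=0$ and $\Gamma$ has bounded $C^2$ norm on $\{\|\xi\|\le1/10\}$. Then $\Gamma(\xi)$ is linear in $\xi$ up to an error $C\|\xi\|^2$. The Cauchy–Schwarz inequality gives
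$$\mathbb E\big[e^{\theta\Gamma(\xi)}\mathbf 1_{\rm reg}\big]\le\exp\big(C(\theta^2+|\theta|)/n\big)\qquad(|\theta|\le cn).\tag{B.2}$$
This applies to $\frac12\log U$ and to
$$\Gamma=\frac12\log\frac{V-R^2/(\sqrt U+\sqrt{U'})^2}{\psi\sqrt{UU'}},\qquad\Gamma'=\frac R2\int_0^1\frac{dt}{U'+t(U-U')}.$$
The directions of $y,y'$ are at distance $r\sqrt\psi\,e^\Gamma$, and $\log(\|y\|/\|y'\|)=r\Gamma'$.

**Proof of Lemma 1.** Multiply every exponential supermartingale below by the indicator that the layers so far were regular. This costs probability at most $CTe^{-cn}$.

Let $G_t$ be the sum of the first $t$ values of $\Gamma$. Since $(\psi^{-1/2}-1)/r\asymp1$, iteration gives
$$\frac1{r_t}=\frac{e^{-G_t}}{r_0}+\sum_{j<t}b_je^{G_j-G_t},\qquad c\le b_j\le C.\tag{B.3}$$
For $0<\theta\le cn$, (B.2) and the maximal inequality for nonnegative supermartingales show that, outside probability $2e^{-v}$,
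$$|q_t-q_0|\le\frac v\theta+\frac Cn\sum_{j<t}(\theta r_j^2+r_j)\qquad(t\le T).\tag{B.4}$$

(i) For $j<t\le T$, use (B.2) with $\theta=\pm\sqrt{Hn/(t-j)}$. A union bound gives $|G_t-G_j|\le C\sqrt{(t-j)h}$ for all such pairs, outside probability $e^{-5H}$. Keeping the last $\min\{t,\lceil1/h\rceil\}$ terms of (B.3) bounds $r_t$ as claimed.

It follows that $\sum_{j<T}r_j^2\le C$, and hence $\sum_{j<T}r_j\le C\sqrt n$. Now (B.4), with $\theta=\sqrt{Hn}$ and $v=6H$, bounds $|q_t-q_0|$.

Finally, suppose $r_t>\varepsilon h$ for all $t\le B/h$. Sum the increments of $\log r_t$ from time $\lceil1/h\rceil$ to time $\lfloor B/h\rfloor$. This gives
$$\log(\varepsilon h)\le\log(Ch)-c\varepsilon(B-3)+C\sqrt B,$$
which is false for $B$ large in terms of $\varepsilon$.

(ii) Apply (B.2) to $\frac12\log U$ with $\theta=\pm cnu/T$, and use the maximal inequality. If $|\theta|<1$, the claim is trivial after enlarging $C$.

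(iii) The argument for (ii) also gives $\max_{t\le T}|G_t|\le1$ outside probability $Ce^{-cn/T}$. Then (B.3) yields $1/r_t\asymp1/r_0+t$. Apply (B.4) with $\theta=u\sqrt n$ and $v=u^2$. $\square$

## C Covering Estimates

### C.1 Independent Masks

A *pattern* $D=(D_1,\dots,D_j)$ is a sequence of diagonal $0$–$1$ matrices. Put $J_{D,i}=D_iW_i\cdots D_1W_1$ and $J_{D,0}=I$, where $W_i$ now denotes the $i$th weight matrix. A point $x$ *realizes* $D$ if, for each $i\le j$, the vector $W_iJ_{D,i-1}x$ has no zero entry and is positive exactly on the support of $D_i$. In that case $F_jx=J_{D,j}x$. Almost surely, every point outside finitely many hyperplanes either realizes a pattern of length $j$ or is sent to zero earlier.

For a set $Z$, let $N_D(Z)$ count the strict sign vectors taken by $(W_iJ_{D,i-1}x)_{i\le j}$ as $x$ ranges over $Z$. Consider the substitutions $W_i\mapsto S_iW_iS_{i-1}$, where $S_1,\dots,S_j$ are diagonal sign matrices and $S_0=S_{j+1}=I$. They preserve the law of the weights, and multiply the $i$th vector above by $S_i$. Exactly $N_D(Z)$ of these $2^{nj}$ substitutions cause $D$ to be realized in $Z$.

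Hence, for any $\Phi\ge0$ invariant under the substitutions,
$$\mathbb E\sum_{D\text{ realized in }Z}\Phi(D,W)=\mathbb E\big[N_{\bar D}(Z)\,\Phi(\bar D,W)\big],\tag{C.1}$$
where $\bar D$ is uniform and independent of the weights. Write $\bar J_i=J_{\bar D,i}$. For fixed $x$, the norms $\|\bar J_ix\|$ have the same joint law as the norms $\|F_ix\|$.

Let $e_k$ be the sum of the principal $k\times k$ minors of $\bar J_m^\top\bar J_m$. One masked layer multiplies a squared $k$-volume by a factor with mean
$$(2/n)^k\,\mathbb E[N(N-1)\cdots(N-k+1)]=\prod_{i<k}(1-i/n),\qquad N\sim\mathrm{Bin}(n,1/2).$$
Therefore
$$\mathbb Ee_k\le\binom nk e^{-mk(k-1)/2n}.\tag{C.2}$$
For $m\le n$ and $t\ge0$, the exponent is at most $-tk+\frac n{2m}(t+\frac12)^2$. Multiply (C.2) by $b^k$, take $t=\log(e+bm)$, and sum over $k$:
$$\mathbb E\det(I+b\bar J_m^\top\bar J_m)\le\exp\big(3(n/m)\log^2(e+bm)\big).\tag{C.3}$$

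Finally, let $\mathbb B_1$ be the unit ball and let $J$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Discarding those below $\eta/2$ and comparing volumes gives
$$\mathcal N(J\mathbb B_1,\eta)\le\prod_{\sigma_i\ge\eta/2}\frac{6\sigma_i}\eta\le\det(I+36\eta^{-2}J^\top J)^{1/2}.\tag{C.4}$$

### C.2 Proof of Lemma 2

Put $M=e^{s/5}$. Call a pattern of length $j<m$ *tame* if $\|W_{j+1}J_{D,j}\|\le M$ and $\|J_{D,j}u\|\ge1/M$.

**A uniform pattern is tame outside probability $e^{-cns^2/m}$.** The second condition follows from Lemma 1(ii), using $s^2\le m$. For the first, put $A=W_{j+1}\bar J_j$. The argument for (B.1) gives $\mathbb E\|Av\|^{2p}\le2^pe^{Cmp^2/n}$ for unit $v$.

For a uniform unit vector $v$ and an integer $p\le n$, we have $\mathbb Ev_1^{2p}\ge(p/3en)^p$. Hence
$$\mathbb E\|A\|^{2p}\le(Cn/p)^pe^{Cmp^2/n}.$$
Markov's inequality with $p=\lceil cns/m\rceil$ proves the claim, since $s\ge C\log m$.

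**Few sign vectors occur.** Suppose every proper prefix of $\bar D$ is tame. Write
$$W_i\bar J_{i-1}u=\sqrt{2/n}\,\|\bar J_{i-1}u\|\,\gamma_i,$$
where the $\gamma_i$ are independent standard Gaussian vectors. If the signs at $x\in\mathbb B$ and at $u$ differ on a set $I$ of coordinates in layer $i$, then
$$\sum_{l\in I}\gamma_{il}^2\le nM^4e^{-2s}\le ne^{-s}.$$
Weighting each subset $I$ by $\exp\big(e^{s/2}(ne^{-s}-\sum_{l\in I}\gamma_{il}^2)\big)$, we obtain
$$N_{\bar D}(\mathbb B)\le Q:=\prod_{i\le m}\Big[e^{ne^{-s/2}}\prod_{l\le n}\big(1+\exp(-e^{s/2}\gamma_{il}^2)\big)\Big].$$
A Gaussian integral gives $\mathbb EQ^2\le\exp(5nme^{-s/4})\le e^{n/m}$.

**Conclusion.** Apply (C.1) to the indicator that a pattern is not tame while all its proper prefixes are. By Cauchy–Schwarz, every pattern of length less than $m$ realized in $\mathbb B$ is tame outside probability
$$m\,e^{n/2m}e^{-cns^2/2m}\le e^{-c'ns^2/m}.$$
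Let $\mathcal E$ be this event, intersected with the required lower bounds on $\|F_ju\|$ from Lemma 1(ii).

On $\mathcal E$, each linear piece of $F_j$ on $\mathbb B$ has norm at most $M$, which proves the Lipschitz bound. By continuity, $F_m\mathbb B$ lies in the union of $\{0\}$ and the ellipsoids $J_{D,m}\mathbb B$ for realized $D$. Using (C.1) and (C.4),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N(F_m\mathbb B,e^{-s}/m)\big]\le1+\big(\mathbb EQ^2\big)^{1/2}\big(\mathbb E\det(I+36m^2\bar J_m^\top\bar J_m)\big)^{1/2}.$$
Now apply (C.3). $\square$

### C.3 Proof of Lemma 3

Let $J_j$ be the Jacobian of $F_j$ at $u$, and put $p=H/a$.

**The network is nearly linear on $Y$.** Fix $x\in Y$, and write $x_j=F_jx$, $u_j=F_ju$ and $z_j=x_j-J_jx$. By (B.1) and Lemma 1(ii), there is an absolute $C_1$ such that, outside probability $e^{-6H}$,
$$\|x_j-u_j\|\le\bar\varepsilon,\qquad\angle(x_j,u_j)\le\bar\varepsilon,\qquad u_j\ne0\qquad(j\le m),\tag{C.5}$$
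where $\bar\varepsilon=\varepsilon e^{C_1a}$. Put $A_j=\|z_j\|^2+\eta^2\bar\varepsilon^2$, with $\eta\le1$ to be chosen.

Condition on the first $j$ layers, and assume (C.5) holds up to that time. Let $W$ be the next matrix, with rows $W^{(i)}$, and let $D$ be its mask at $u_j$. Then
$$z_{j+1}=DWz_j+\big([Wx_j]_+-DWx_j\big).$$
Coordinate $i$ of the second term vanishes except on the event $E_i$ that $W^{(i)}x_j$ and $W^{(i)}u_j$ differ in sign. On $E_i$, its magnitude is at most $|W^{(i)}(x_j-u_j)|$. Also $\mathbb P[E_i]\le\bar\varepsilon$.

Let $\chi_i^2$ be the squared norm of the projection of $\sqrt{n/2}\,W^{(i)}$ onto a three-dimensional space containing $u_j,x_j,z_j$. It is independent of $E_i$, which depends only on the direction of that projection. Expanding the square gives
$$\frac{A_{j+1}}{A_j}\le1+\frac{\|DWz_j\|^2-\|z_j\|^2}{A_j}+\frac4{n\eta^2}\sum_i\mathbf 1_{E_i}\chi_i^2.$$
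By the symmetry of $W$, the middle term is an average of $n$ independent centered variables of bounded subexponential norm. If $p\le c\eta^2n$, Cauchy–Schwarz therefore gives the conditional bound
$$\mathbb E(A_{j+1}/A_j)^p\le\exp\big(Cp^2/n+Cp\bar\varepsilon/\eta^2\big).$$

Suppose also that $m\bar\varepsilon\le\eta^2$. Since $mp^2/n=H$, iteration and Markov's inequality show that $A_m\le A_0e^{2C_2a}$ on (C.5), outside a further probability $e^{-6H}$. Here $C_2$ is absolute.

Choose $\eta=e^{-(C_1+C_2)a}/8$. The hypotheses $a\le c\lambda$ and $\varepsilon\le he^{-Ca}$ ensure both conditions on $\eta$. A union bound over $Y$ now gives, outside probability $e^{-4H}$,
$$\|F_mx-J_mx\|\le\varepsilon/8\qquad(x\in Y).\tag{C.6}$$

**The linear image has small entropy.** Let $V=(Y-u)/\varepsilon$. For a matrix $J$, consider the property
$$\operatorname{dist}\big(Jv,\;C_3\sqrt h\,J\mathbb B_1\big)\le1/8\qquad(v\in V).\tag{C.7}$$
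It depends only on $J^\top J$. By (C.1) with $Z=\{u\}$, the probability that $u_m\ne0$ and $J_m$ violates (C.7) is at most the probability that $\bar J_m$ does.

The right singular basis of $\bar J_m$ may be taken Haar distributed and independent of the singular values. Write each $v$ in this basis, and put $k=\lceil H\rceil$. The tail bound for projections of a uniform unit vector gives $\sum_{i\le l}v_i^2\le Cl/n$ outside probability $e^{-6l}$. Since $\sigma_l^{2l}\le e_l$, (C.2) gives
$$\sigma_l^2\le e^6(n/l)\,e^{-m(l-1)/2n}$$
outside probability $e^{-5l}$. Both bounds therefore hold for all $v\in V$ and $l\ge k$, outside probability $e^{-4H}$.

Grouping the indices dyadically, we get
$$\sum_{i>k}\sigma_i^2v_i^2\le C\sum_{b\ge0}e^{-2^ba^2/4}\le\frac1{64},\qquad\sum_{i\le k}v_i^2\le C_3^2h.$$
This proves (C.7) for $\bar J_m$.

Let $\mathcal E$ be the event that $u_m\ne0$, (C.6) holds, and $J_m$ satisfies (C.7). Then $\mathbb P[\mathcal E^c]\le e^{-3H}$. On $\mathcal E$, any $1/8$-cover of $C_3\sqrt h\,J_m\mathbb B_1$ yields an $\varepsilon/2$-cover of $F_mY$ of the same size. By (C.1), (C.4) and (C.3),
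$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N(F_mY,\varepsilon/2)\big]\le\mathbb E\det(I+Ch\bar J_m^\top\bar J_m)\le\exp\Big(\frac{3H}{a^2}\log^2(e+Ca^2)\Big).$$
For $a$ at least an absolute constant, the right side is at most $\exp(Ha^{-7/4})$. $\square$
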